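\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sgn}{sgn}

\title{The exponents 2/3, 10/17 and 4/7 for lower confidence bounds
on the diameter of a rotational ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henze showed that the largest distance $M_n$ among $n$ uniform points in an
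oblate rotational ellipsoid in $\R^3$ falls short of the diameter by an amount
of order $n^{-4/7}$. We determine how far this rate can be improved by a lower
confidence bound for the diameter. The bound is required to be valid for all
densities on convex bodies whose largest and smallest values have ratio at most
a given number $\rho$. At the uniform distribution on the ellipsoid, the optimal
rate is $n^{-2/3}$ for $1\le\rho<2$, it is $n^{-10/17}$ for $\rho=2$, and it is
$n^{-4/7}$ for $\rho>2$. In the last case the Weibull exponent $7/2$ cannot be
improved either. We find the rate uniformly in $\rho$, and for every ellipsoid in
$\R^d$ whose largest semi-axis is not unique. We also prove that a bound $L_n$
with error probability at most $\alpha$ for all finitely supported distributions
satisfies $\PP(L_n>r)\le\alpha+150\,\PP(M_n>r)$ under every distribution.
\end{abstract}

\medskip

\section{Introduction and statement of the main results}

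Let $X_1,\ldots,X_n$ be independent random points in $\R^d$ with a common
distribution $Q$, and put
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|.
\]
We write $\diam(Q)$ for the diameter of the support of $Q$. Since
$M_n\le\diam(Q)$ almost surely, $M_n$ is a guaranteed lower bound for the
diameter, and a limit law for $M_n$ describes the accuracy of this bound.

Such laws were proved by Appel, Najim and Russo \cite{anr} for certain planar
sets, by Mayer and Molchanov \cite{mm} for balls, and by Schrempp
\cite{sc16,sc19} for ellipsoids and other smoothly bounded sets with a unique
longest chord. Henze \cite{he} treated the uniform distribution on
\begin{equation}\label{rot}
\{x\in\R^3: x_1^2+x_2^2+x_3^2/a^2\le1\},\qquad 0<a<1,
\end{equation}
and obtained, with a constant $\Lambda_a>0$,
\begin{equation}\label{henze}
\PP\{n^{4/7}(2-M_n)>t\}\to\exp\{-\Lambda_at^{7/2}\},\qquad t\ge0.
\end{equation}
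More generally, let $2\le k\le d$ and $a_1,\ldots,a_{d-k}\in(0,1)$, and set
\begin{equation}\label{ell}
E=\Big\{(u,z)\in\R^k\times\R^{d-k}:\|u\|^2+\sum_{j}\frac{z_j^2}{a_j^2}\le1\Big\},
\qquad s=k-1,\qquad b=1+\frac{d-k}{2}.
\end{equation}
For uniform points in $E$, the variable $n^{1/(b+s/4)}(2-M_n)$ has a Weibull
limit with exponent $2b+s/2$. This is due to Henze and Jammalamadaka \cite{hj}
for $k<d$, and to Mayer and Molchanov \cite{mm} for the ball, where $k=d$.

These results concern the single statistic $M_n$. We ask whether another use of
the same sample can certify the diameter more accurately. Call a measurable
function $L_n=L_n(X_1,\ldots,X_n)$ an \emph{$\alpha$-valid bound} for a class
$\cP$ of distributions if
\[
\PP_Q\{L_n>\diam(Q)\}\le\alpha\qquad\text{for all }Q\in\cP .
\]
Thus $M_n$ is $0$-valid for every class, and a median-unbiased estimator is
$\frac12$-valid. The one-sided point of view follows Donoho \cite{do}. For
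upper confidence bounds, not even the rate of $M_n$ is attainable; see
Section~\ref{sec-upper}. Optimal rates are known for other functionals of a
convex support, such as the volume \cite{br}, but we know of no earlier
optimality result for the rates in \cite{he,hj,mm}.

For $\rho\ge1$, let $\cP_\rho$ consist of all distributions on $\R^d$ having a
density $f$ such that, for some convex body $K$ and some $f_0>0$,
\[
f_0\le f\le\rho f_0\ \text{ on }K,\qquad f=0\ \text{ outside }K.
\]
No smoothness is assumed. The class $\cP_1$ consists of the uniform
distributions on convex bodies. We write $U_F$ for the uniform distribution on
$F$, and $\PP_F$ for $\PP_{U_F}$. Put $\eta=\min\{|\rho-2|,1\}$ and
\begin{equation}\label{rate}
r_n^*=n^{-1/(b+s/(s+4))},\qquad
r_n(\rho)=\begin{cases}
\min\{(n\eta^2)^{-1/b},\ r_n^*\}, & \rho<2,\\[2pt]
r_n^*, & \rho=2,\\[2pt]
\max\{(\eta^{s/2}/n)^{1/(b+s/4)},\ r_n^*\}, & \rho>2.
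\end{cases}
\end{equation}
Our main result identifies $r_n(\rho)$ as the optimal rate.

\begin{theorem}\label{thm-main}
Let $E$ be as in \eqref{ell}, and let $\alpha,\beta\in(0,1)$. There are positive
constants $c,C,n_0$, depending only on $E,\alpha,\beta$, such that the following
holds for all $n\ge n_0$ and all $\rho\ge1$.
\begin{enumerate}[label=\rm(\alph*)]
\item Every $\alpha$-valid bound $L_n$ for $\cP_\rho$ satisfies
\[
\PP_E\{2-L_n\ge c\,r_n(\rho)\}\ge1-\alpha-\beta .
\]
\item There is an $\alpha$-valid bound $L_n$ for $\cP_\rho$, whose definition
involves only $d,k,\alpha,\beta,\rho$ and $n$, such that
\[
\PP_F\{L_n\ge(1-C\,r_n(\rho))\diam(F)\}\ge1-\beta
\]
for every ellipsoid $F\subset\R^d$ whose largest semi-axis has multiplicity $k$.
\end{enumerate}
\end{theorem}

For the ellipsoid \eqref{rot} we have $b=3/2$ and $s=1$. For fixed $\rho$, the
optimal rate is therefore
\[
n^{-2/3}\ \text{ if }1\le\rho<2,\qquad
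n^{-10/17}\ \text{ if }\rho=2,\qquad
n^{-4/7}\ \text{ if }\rho>2 .
\]
For every ellipsoid \eqref{ell}, $M_n$ has the optimal rate if and only if
$\rho>2$. In that range the shape of its Weibull tail is optimal as well.

\begin{theorem}\label{thm-tail}
Let $E$ be as in \eqref{ell}, and let $\rho>2$. There are $C,\varepsilon_0>0$,
depending only on $E$ and $\rho$, such that for all $n\ge1$ and
$\alpha\in[0,1)$, every $\alpha$-valid bound $L_n$ for $\cP_\rho$ satisfies
\[
\PP_E\{2-L_n\ge\varepsilon\}\ge(1-\alpha)^2\exp\{-Cn^2\varepsilon^{2b+s/2}\},
\qquad0<\varepsilon\le\varepsilon_0 .
\]
\end{theorem}

For the ellipsoid \eqref{rot} and $0<t\le\varepsilon_0n^{4/7}$ this reads
$\PP_E\{n^{4/7}(2-L_n)\ge t\}\ge(1-\alpha)^2\exp\{-Ct^{7/2}\}$. So neither
exponent in \eqref{henze} can be improved.

If nothing at all is assumed about the distribution, then $M_n$ is optimal at
every distribution, whether or not it obeys a limit law.

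\begin{theorem}\label{thm-free}
Let $n\ge2$ and $\alpha\in[0,1)$, and let $L_n$ be $\alpha$-valid for the class of
all finitely supported distributions on $\R^d$. Then, for every distribution $Q$
on $\R^d$ and every $r\ge0$,
\[
\PP_Q(L_n>r)\le\alpha+150\,\PP_Q(M_n>r).
\]
\end{theorem}

In particular, if $\PP_Q(L_n>r)\ge\alpha+\gamma$ with $\gamma>0$, then splitting
a sample into $j$ blocks gives $\PP_Q(M_{jn}>r)\ge1-e^{-j\gamma/150}$. A
distribution-free bound thus saves at most a constant factor in sample size, and
the factor does not depend on $Q$ or $d$.

The threshold $\rho=2$ arises as follows. To reduce the diameter of $E$ by
$\varepsilon$, it suffices to cut $E$ at one end of each direction. If the ends
are chosen at random, patch by patch, each point near the equator survives with
probability just below $1/2$. Slightly more than doubling the density there hides
the loss on average. For $\rho=2$ the seams between the patches cannot be hidden.
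Small patches then betray themselves by missing points and large patches by
missing pairs, and the balance of the two effects gives the exponent $10/17$.

Section~\ref{sec-proof} contains the proofs. We first construct the random
convex bodies just described and compare them with $E$ by a second moment
argument. We then build bounds that attain the rate. Theorem~\ref{thm-free} is
proved last, by a Poisson approximation. Section~\ref{sec-remarks} discusses
special cases, two limitations of the results, and open problems.

\section{Proofs of the main results}\label{sec-proof}

Throughout, $P=U_E$. The letters $c$ and $C$ stand for positive constants that
may change from line to line. Unless stated otherwise, they do not depend on
$n$, $\rho$, $\varepsilon$ or $\ell$.

\subsection{Coordinates and local geometry}

We use the coordinates of \cite{he,hj}. For $x=(u,z)\in E$ with $u\ne0$, put
\[
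\Delta(x)=1-\|u\|^2,\qquad\theta(x)=u/\|u\|\in\Sph^{k-1}.
\]
Let $\nu$ be the uniform distribution on $\Sph^{k-1}$, let $\dist$ be the geodesic
distance, and let $\kappa(\ell)$ be the $\nu$-measure of a cap of geodesic radius
$\ell$. Polar coordinates in $\R^k$ show that, under $P$, the variables $\theta$
and $\Delta$ are independent, $\theta$ has distribution $\nu$, and $\Delta$ has a
density proportional to $\delta^{b-1}(1-\delta)^{k/2-1}$ on $(0,1)$. Hence, with
constants depending only on $d$ and $k$,
\begin{equation}\label{basic}
ch^b\le P(\Delta\le h)\le Ch^b\quad(0<h\le1),\qquad
c\ell^s\le\kappa(\ell)\le C\ell^s\quad(0<\ell\le\pi).
\end{equation}
For $0<\varepsilon<1$ we need the two shells
\[
S=\{x\in E:\|x\|>1-\varepsilon\},\qquad
T=\{(u,z)\in E:1-\|u\|^2\le\varepsilon/4\}.
\]

\begin{lemma}[Localization]\label{lem-loc}\leavevmode
\begin{enumerate}[label=\rm(\alph*)]
\item There are $C,\varepsilon_1>0$, depending only on $E$, such that for
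$\varepsilon\le\varepsilon_1$, $\ell\ge\sqrt\varepsilon$ and $y\in\R^d$,
\[
P(S)\le C\varepsilon^b\le\tfrac12,\qquad
P\{x\in S:\|x-y\|<4\ell\}\le C\varepsilon^b\ell^s .
\]
\item If $x,x'\in T$ and $\dist(\theta(x),-\theta(x'))\le\sqrt\varepsilon$, then
$\|x-x'\|>2-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a=\max_ja_j$, with $a=0$ if $k=d$. For $x=(u,z)\in S$ we have
$\|z\|^2\le a^2\Delta(x)$, so that
$1-2\varepsilon<\|x\|^2\le1-(1-a^2)\Delta(x)$. Thus
$\Delta(x)\le C\varepsilon$. Moreover,
$\|x-(\theta(x),0)\|^2\le2\Delta(x)\le C\varepsilon$. The directions of the points
$x\in S$ with $\|x-y\|<4\ell$ therefore lie in a cap of radius $C\ell$. Both
estimates follow from \eqref{basic} and the independence of $\theta$ and $\Delta$.

(b) Write $x=(u,z)$ and $x'=(u',z')$. Since
$\langle\theta(x),\theta(x')\rangle\le-1+\varepsilon/2$,
\[
\|x-x'\|^2\ge\|u-u'\|^2
\ge2\|u\|\|u'\|\big(1-\langle\theta(x),\theta(x')\rangle\big)
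\ge\Big(1-\frac\varepsilon4\Big)(4-\varepsilon)
=\Big(2-\frac\varepsilon2\Big)^2 .\qedhere
\]
\end{proof}

\subsection{A random truncation of the ellipsoid}

Fix $\varepsilon\le\varepsilon_1$ and $\ell$ with
$\sqrt\varepsilon\le\ell\le1/4$. We construct a random odd sign function on
$\Sph^{d-1}$ that is constant on patches of size about $\ell$. The patches come
from balls with random radii, a standard device in the theory of metric
embeddings \cite{ba,gkl}.

Let $y_1,\ldots,y_N\in\Sph^{d-1}$ be a maximal family such that
$\|y_i-y_j\|\ge\ell$ and $\|y_i+y_j\|\ge\ell$ for $i\ne j$. The functions
\[
D_j(x)=\min\{\|x-y_j\|,\|x+y_j\|\},\qquad x\in\R^d,
\]
are even and $1$-Lipschitz. By maximality, each $v\in\Sph^{d-1}$ has
$D_j(v)<\ell$ for some $j$. A comparison of volumes gives
\begin{equation}\label{packing}
\#\{j:D_j(x)<4\ell\}\le9^d,\qquad x\in\R^d.
\end{equation}
Let $R_1,\ldots,R_N$ be uniform on $[\ell,2\ell]$ and let $\xi_1,\ldots,\xi_N$ be
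uniform on $\{-1,1\}$, all independent. For $v\in\Sph^{d-1}$ define
\[
J(v)=\min\{j:D_j(v)<R_j\},\qquad
\sigma(v)=\xi_{J(v)}\,\sgn\langle v,y_{J(v)}\rangle .
\]
The scalar product does not vanish, because $D_{J(v)}(v)<1/2$. Hence
$\sigma(v)\in\{-1,1\}$ and $\sigma(-v)=-\sigma(v)$. Fix a countable dense set
$\mathcal V=-\mathcal V\subset\Sph^{d-1}$, and put
\[
K=\{x\in E:\langle x,v\rangle\le1-\varepsilon
\text{ for all }v\in\mathcal V\text{ with }\sigma(v)=-1\},
\qquad q(x)=\PP(x\in K).
\]

\begin{lemma}[Random truncation]\label{lem-trunc}\leavevmode
\begin{enumerate}[label=\rm(\alph*)]
\item $K$ is a convex body with $E\setminus S\subset K\subset E$ and
$\diam(K)\le2-\varepsilon$.
\item Changing $(R_j,\xi_j)$ alters $K$ only inside
$S_j=\{x\in S:D_j(x)<4\ell\}$.
\item There is $C_1\ge1$, depending only on $d$, such that
$q(x)\ge\frac12-C_1\sqrt\varepsilon/\ell$ for all $x\in S$.
\end{enumerate}
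\end{lemma}

\begin{proof}
(a) The set $K$ is the intersection of $E$ with closed half-spaces, each of which
contains $E\setminus S$. For $v\in\mathcal V$, one of $\sigma(v)$ and $\sigma(-v)$
equals $-1$. Since $E$ lies in the unit ball, the width of $K$ in direction $v$
is at most $2-\varepsilon$. By continuity this holds in all directions, and the
diameter is the largest width.

(b) For $x\in S$, the set
$\mathcal V_x=\{v\in\mathcal V:\langle x,v\rangle>1-\varepsilon\}$ is nonempty,
and $x\in K$ if and only if $\sigma\equiv1$ on $\mathcal V_x$. Each
$v\in\mathcal V_x$ satisfies
\begin{equation}\label{cap}
\|v-x\|^2\le2-2\langle x,v\rangle<2\varepsilon .
\end{equation}
If $D_j(x)\ge4\ell$, then $D_j>2\ell$ on $\mathcal V_x$, so $(R_j,\xi_j)$ has no
influence on $\sigma$ there.

(c) Reversing all signs $\xi_j$ shows that
$q(x)=\frac12\PP(\sigma\text{ is constant on }\mathcal V_x)$. Suppose that
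$|R_j-D_j(x)|>\sqrt{2\varepsilon}$ for all $j$ with $D_j(x)<4\ell$. By
\eqref{packing}, this fails with probability at most
$9^d\cdot2\sqrt{2\varepsilon}/\ell$. By \eqref{cap}, each indicator
$\mathbf 1\{D_j(v)<R_j\}$ is then constant on $\mathcal V_x$, and so is $J$.
The set $\mathcal V_x$ cannot contain both a point within $2\ell$ of $y_J$ and a
point within $2\ell$ of $-y_J$, because $4\ell+2\sqrt{2\varepsilon}<2$. Hence
$\sigma$ is constant on $\mathcal V_x$.
\end{proof}

\subsection{The second moment estimate}

We now put a density on $K$ that compensates for the truncation as far as $\rho$
permits. The resulting mixture is compared with $P^n$ by the classical second
moment method; see \cite{is}. Random signs on paired cells are used in a similar
way in Paninski's lower bound for uniformity testing \cite{pa}.

\begin{lemma}[Second moment estimate]\label{lem-second}
Let $1\le\rho\le3$, $\varepsilon\le\varepsilon_1$ and
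$\sqrt\varepsilon\le\ell\le1/4$. Put
\[
m=n\varepsilon^b,\qquad
\psi=\Big(1-\frac\rho2+3C_1\frac{\sqrt\varepsilon}{\ell}\Big)_+,\qquad
V=C\,(m\psi^2+m^2\ell^s),
\]
where $C$ is a sufficiently large constant depending only on $E$. Then every
$\alpha$-valid bound $L_n$ for $\cP_\rho$ satisfies
\[
\PP_E(L_n\le2-\varepsilon)\ge
\max\big\{(1-\alpha)^2e^{-V},\ 1-\alpha-\sqrt{e^V-1}\big\}.
\]
\end{lemma}

\begin{proof}
With the convention $1/0=\infty$, define the random function
\[
g(x)=\mathbf 1_K(x)\min\{\rho,1/q(x)\},\qquad x\in E,
\]
and put $|g|=\int g\dd P$. We have $1\le g\le\rho$ on $K$. So the distribution
$Q_g$ with $P$-density $g/|g|$ belongs to $\cP_\rho$, and
$\diam(Q_g)\le2-\varepsilon$. The mean $\bar g=\EE g=\min\{\rho q,1\}$ equals $1$
outside $S$, and $0\le1-\bar g\le\psi$ on $S$ by Lemma~\ref{lem-trunc}(c).
Therefore $g_0=\EE|g|=\int\bar g\dd P$ satisfies $g_0\ge1/2$ and
\begin{equation}\label{bias}
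\int\bar g^2\dd P-g_0^2\le\int(1-\bar g)^2\dd P\le C\varepsilon^b\psi^2 .
\end{equation}

The function
\[
H(x_1,\ldots,x_n)=\frac{\EE[g(x_1)\cdots g(x_n)]}{\EE|g|^n}
\]
is the $P^n$-density of a mixture of the product measures $Q_g^n$, with weights
proportional to $|g|^n$. Each of these gives probability at least $1-\alpha$ to
the event $G=\{L_n\le2-\varepsilon\}$. Thus
\begin{equation}\label{mix}
\int_GH\dd P^n\ge1-\alpha .
\end{equation}

Let $g'$ be an independent copy of $g$, and let $Z=\int gg'\dd P$. By Fubini's
theorem, the inequality $\EE|g|^n\ge g_0^n$, and $t\le e^{t-1}$,
\[
\int H^2\dd P^n\le\EE\,(Z/g_0^2)^n
\le\exp\Big\{\frac{n(\EE Z-g_0^2)}{g_0^2}\Big\}\,
\EE\exp\Big\{\frac{n(Z-\EE Z)}{g_0^2}\Big\}.
\]
Since $\EE Z=\int\bar g^2\dd P$, the first factor is at most $\exp\{Cm\psi^2\}$ by
\eqref{bias}. The variable $Z$ is a function of the $N$ independent vectors
$(R_j,\xi_j,R_j',\xi_j')$. By Lemma~\ref{lem-trunc}(b), changing the $j$th vector
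changes $Z$ by at most $c_j=9P(S_j)$. Lemma~\ref{lem-loc}(a) and \eqref{packing}
give
\[
\sum_jc_j^2\le81\,\max_jP(S_j)\cdot9^dP(S)\le C\varepsilon^{2b}\ell^s .
\]
The bounded differences inequality \cite{mc}, in its exponential moment form,
states that $\EE e^{t(Z-\EE Z)}\le\exp\{t^2\sum_jc_j^2/8\}$ for all real $t$. So
the second factor is at most $\exp\{Cm^2\ell^s\}$, and $\int H^2\dd P^n\le e^V$.

By \eqref{mix} and the Cauchy--Schwarz inequality, $(1-\alpha)^2\le P^n(G)e^V$ and
\[
1-\alpha-P^n(G)\le\int|H-1|\dd P^n\le\sqrt{e^V-1}.\qedhere
\]
\end{proof}

\subsection{Certifying the diameter}

We turn to the construction of good bounds. If a set $A\subset\Sph^{k-1}$ keeps
its distance from $-A$ and fills nearly half of the sphere, then it has little
boundary. The next lemma expresses this in terms of pairs of points. Its proof is
a Buffon needle argument, of the kind used in \cite{know} to test surface area.

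\begin{lemma}[Crossing estimate]\label{lem-cross}
Let $A\subset\Sph^{k-1}$ be compact with $\dist(A,-A)\ge r>0$. If $\Theta$ and
$\Theta'$ are independent with distribution $\nu$, then for $0<\ell<\pi$,
\[
\PP\{\Theta\in A,\ \Theta'\in-A,\ \dist(\Theta,\Theta')\le\ell\}
\le(1-2\nu(A))\,\frac\ell r\,\kappa(\ell).
\]
\end{lemma}

\begin{proof}
Condition on $\dist(\Theta,\Theta')=t\le\ell$, and consider the shortest arc from
$\Theta$ to $\Theta'$. By rotational invariance, the point at any fixed position
along the arc has distribution $\nu$. The part of the arc outside $A\cup(-A)$
therefore has expected length $(1-2\nu(A))t$. If $\Theta\in A$ and
$\Theta'\in-A$, this part has length at least $r$, as one sees by looking between
the last visit to $A$ and the next visit to $-A$. Markov's inequality and
integration over $t$ finish the proof.
\end{proof}

\begin{lemma}[Certificate]\label{lem-cert}
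Let $\alpha,\beta\in(0,1)$. There are positive constants
$C_2,\varepsilon_2,n_2$, depending only on $d,k,\alpha,\beta$, with the following
property. Let $\rho\ge1$, $n\ge n_2$ and $\varepsilon\le\varepsilon_2$, and put
$m=n\varepsilon^b$ and $\eta_+=\eta\mathbf 1\{\rho>2\}$. Assume that either
\begin{enumerate}[label=\rm(\roman*)]
\item $\rho<2$ and $m\eta^2\ge C_2$, or
\item $m\ge C_2$ and $\sqrt\varepsilon\,m^{2/s}\ge C_2\max\{\eta_+,m^{-1/2}\}$.
\end{enumerate}
Then there is an event $\cA$, determined by $X_1,\ldots,X_n$, such that
$\PP_E(\cA)\ge1-\beta$, while $\PP_Q(\cA)\le\alpha$ for all $Q\in\cP_\rho$ with
$\diam(Q)\le2-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\tau\ge1$ with $2/\tau^2\le\alpha$ and $6/\tau^2\le\beta/2$. Put
\[
B=\tfrac12E,\qquad p=P(T),\qquad\lambda=np,\qquad\omega=\tau/\sqrt\lambda .
\]
By \eqref{basic}, $cm\le\lambda\le Cm$. We take $\varepsilon_2$ so small that
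$p\le P(B)=2^{-d}$. We take $C_2$ so large that $\omega\le1/10$, and that
$\omega\le\eta/10$ in case (i). Define $\ell\in(0,\pi)$ by
$\lambda^2\kappa(\ell)=\tau^2$. Then
\begin{equation}\label{ellbound}
\ell\le Cm^{-2/s},\qquad\omega\le Cm^{-1/2},
\end{equation}
where $C$ depends only on $d,k,\tau$. Let $N_B$ and $N_T$ be the numbers of
sample points in $B$ and $T$, and consider the events
\begin{align*}
\cA_1&=\{B\subset\conv(X_1,\ldots,X_n),\ \ N_B\le(1+\omega)nP(B),\ \
N_T\ge(1-\omega)\lambda\},\\
\cA_2&=\{\text{there are }i\ne j\text{ with }X_i,X_j\in T\text{ and }
\dist(\theta(X_i),-\theta(X_j))\le\ell\}.
\end{align*}
We let $\cA=\cA_1$ in case (i), and $\cA=\cA_1\cap\cA_2$ in case (ii).

\smallskip
\emph{The probability under $P$.} The probability that the convex hull contains
$B$ tends to $1$, and by affine invariance it depends only on $n$ and $d$. It is
at least $1-\beta/2$ for $n\ge n_2$. By Chebyshev's inequality, each of the other
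two conditions in $\cA_1$ fails with probability at most $\tau^{-2}$.

Given $N_T$, the directions of the points in $T$ are independent with
distribution $\nu$. By rotational invariance, the $\binom{N_T}{2}$ events whose
union is $\cA_2$ are pairwise independent, each with probability $\kappa(\ell)$.
If $N_T\ge(1-\omega)\lambda$, then $\binom{N_T}2\ge\lambda^2/4$, and Chebyshev's
inequality shows that $\cA_2$ fails with conditional probability at most
$4\tau^{-2}$. Hence $\PP_E(\cA)\ge1-\beta$.

\smallskip
\emph{The probability under $Q$.} Let $Q\in\cP_\rho$ have support $K$ with
$\diam(K)\le2-\varepsilon$. We may assume that $\PP_Q(\cA_1)>\alpha$. Then
$B\subset K$, since $K$ is convex. Moreover,
\begin{equation}\label{masses}
Q(B)\le(1+2\omega)P(B),\qquad Q(T)\ge(1-2\omega)p .
\end{equation}
Indeed, binomial distributions are stochastically increasing in the success
probability. If one of these inequalities failed, Chebyshev's inequality at the
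boundary value would give $\PP_Q(\cA_1)\le2\tau^{-2}\le\alpha$.

Let $f_0$ be as in the definition of $\cP_\rho$. From $f_0\Vol(B)\le Q(B)$ we get
$f_0\le(1+2\omega)/\Vol(E)$, and thus
\begin{equation}\label{dom}
Q\le\rho(1+2\omega)P\quad\text{as measures on }E .
\end{equation}
The set $A=\theta(K\cap T)$ is compact, and $\dist(A,-A)>\sqrt\varepsilon$ by
Lemma~\ref{lem-loc}(b). By \eqref{dom}, $Q(T)\le\rho(1+2\omega)p\,\nu(A)$.
Together with \eqref{masses}, this yields
\begin{equation}\label{half}
1\ge2\nu(A)\ge\frac2\rho\cdot\frac{1-2\omega}{1+2\omega}
\ge\frac2\rho\,(1-4\omega).
\end{equation}

In case (i), $1-4\omega>1-\eta/2=\rho/2$, which contradicts \eqref{half}. So
$\PP_Q(\cA_1)>\alpha$ cannot occur in that case.

Consider case (ii). If $\rho>3$, then $\eta_+=1$, and \eqref{ellbound} gives
$\ell\le\sqrt\varepsilon$ when $C_2$ is large. Then $\PP_Q(\cA_2)=0$ by
Lemma~\ref{lem-loc}(b). If $\rho\le3$, then \eqref{half} gives
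$1-2\nu(A)\le\eta_+/2+4\omega$. Summing over pairs and using \eqref{dom},
Lemma~\ref{lem-cross} and \eqref{ellbound}, we obtain
\[
\PP_Q(\cA_2)\le\frac{n^2}{2}\,\rho^2(1+2\omega)^2p^2
\Big(\frac{\eta_+}{2}+4\omega\Big)\frac{\ell}{\sqrt\varepsilon}\,\kappa(\ell)
\le C\,\frac{\max\{\eta_+,m^{-1/2}\}}{\sqrt\varepsilon\,m^{2/s}}
\le\frac{C}{C_2}.
\]
Here $C$ depends only on $d,k,\tau$, so the right-hand side is at most $\alpha$
when $C_2$ is large.
\end{proof}

\subsection{Completion of the proofs of Theorems~\ref{thm-main}
and~\ref{thm-tail}}

Put $m(r)=nr^b$ and $\varphi(r)=\sqrt r\,m(r)^{2/s}$. Both functions are
increasing. With $r_n^+=(\eta^{s/2}/n)^{1/(b+s/4)}$ and $m_*=m(r_n^*)$, we have
\begin{equation}\label{fixed}
\varphi(r_n^*)=m_*^{-1/2},\qquad\varphi(r_n^+)=\eta .
\end{equation}
Note that $1\le m_*\to\infty$, and that
$1/n\le r_n(\rho)\le n^{-1/(b+s/4)}$ for all $\rho$. In the two lower bounds we
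may assume that $\rho\le3$, because $\cP_3\subset\cP_\rho$ and
$r_n(\rho)=r_n(3)$ for $\rho>3$.

\begin{proof}[Proof of Theorem~\ref{thm-tail}]
Apply Lemma~\ref{lem-second} with $\ell=6C_1\sqrt\varepsilon/\eta$, which is
admissible for small $\varepsilon$. Then $\psi=0$ and
\begin{equation}\label{Vplus}
V\le C\eta^{-s}n^2\varepsilon^{2b+s/2}.
\end{equation}
The first estimate of the lemma is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
Let $\varepsilon=t\,r_n(\rho)$ with $0<t\le1$. We show that, for $n\ge n_0$,
there is an admissible $\ell$ in Lemma~\ref{lem-second} with $V\le Ct^b$. The
assertion then follows on choosing $t$ so small that $\sqrt{e^V-1}\le\beta$.

Suppose first that $r_n(\rho)\le r_n^*$, and take $\ell=m_*^{-2/s}$. Then
$\ell\le1/4$ for large $n$, and $\sqrt\varepsilon/\ell\le m_*^{-1/2}\le1$ by
\eqref{fixed}. The number $m=m(\varepsilon)$ satisfies $m\le t^bm_*$ and, by
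\eqref{rate}, $m(1-\rho/2)_+^2\le t^b$. Hence $m\psi^2\le Ct^b$ and
$m^2\ell^s\le t^{2b}$.

Otherwise $\rho>2$ and $r_n(\rho)=r_n^+>r_n^*$. Take
$\ell=6C_1\sqrt\varepsilon/\eta$. By \eqref{fixed},
$\sqrt\varepsilon/\eta\le m(r_n^+)^{-2/s}\le m_*^{-2/s}$, so $\ell$ is admissible
for large $n$, uniformly in $\rho$. Now \eqref{Vplus} gives $V\le Ct^{2b+s/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
In this proof the constants depend only on $d,k,\alpha,\beta$. We first allow the
bound to depend on the ellipsoid. Apply Lemma~\ref{lem-cert} with $\beta/2$ in
place of $\beta$ and with $\varepsilon=C_3r_n(\rho)$, where $C_3$ is large. If
$\rho<2$ and $r_n(\rho)=(n\eta^2)^{-1/b}$, then condition (i) holds. Otherwise
$r=r_n(\rho)\ge r_n^*$, and \eqref{fixed} gives $m(r)\ge1$ and
$\varphi(r)\ge\max\{\eta_+,m(r)^{-1/2}\}$, so condition (ii) holds. The statistic
$(2-\varepsilon)\mathbf 1_\cA$ is then $\alpha$-valid for $\cP_\rho$.

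Let $\mathcal E_k$ be the set of ellipsoids in the theorem. Each of them is
similar to an ellipsoid \eqref{ell}, and $\cP_\rho$ is invariant under
similarities. So for large $n$ and each $F\in\mathcal E_k$ we have an
$\alpha$-valid bound $L_n^F$ for $\cP_\rho$ with
\begin{equation}\label{tailored}
\PP_F\{L_n^F\ge(1-C_3r_n(\rho))\diam(F)\}\ge1-\beta/2 .
\end{equation}

We remove the dependence on $F$ by splitting the sample. Put
\[
D=\frac{d(d+3)}2,\qquad t=\frac{8D}{\beta n},\qquad n'=\lceil n/2\rceil,\qquad
n''=\Big\lfloor\frac{\beta}{12t}\Big\rfloor\le n-n'.
\]
Fix a sequence in $\mathcal E_k$ that is dense for the metric
$\TV(U_F,U_{F'})$. Let $\widehat F$ be the ellipsoid of least volume containing
$X_1,\ldots,X_{n'}$, and let $\widetilde F$ be the first member of the sequence
with $\TV(U_{\widetilde F},U_{\widehat F})\le2t$. Define
\[
L_n=L_{n''}^{\widetilde F}(X_{n'+1},\ldots,X_{n'+n''}),
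\]
and $L_n=0$ if $\widehat F$ is degenerate or $\widetilde F$ does not exist.
Conditioning on the first $n'$ points shows that $L_n$ is $\alpha$-valid for
$\cP_\rho$.

Let the sample be uniform on $F\in\mathcal E_k$. Since
$\Vol(\widehat F)\le\Vol(F)$, we have
$\TV(U_F,U_{\widehat F})=U_F(F\setminus\widehat F)$. By John's theorem \cite{jo},
the least ellipsoid containing a finite, affinely spanning set is unique and is
already the least ellipsoid of a subset of at most $D$ points. So among $n'+1$
points, at most $D$ lie outside the least ellipsoid of the others.
Exchangeability, used as in \cite{gw}, gives
\[
\EE\,U_F(F\setminus\widehat F)\le\frac{D}{n'+1}\le\frac{\beta t}{4}.
\]
Thus, with probability at least $1-\beta/4$, the ellipsoid $\widetilde F$ exists
and $\TV(U_F,U_{\widetilde F})\le3t$. Condition on the first $n'$ points and
assume that this event occurs. Then
$\TV(U_F^{n''},U_{\widetilde F}^{n''})\le3tn''\le\beta/4$. By \eqref{tailored},
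with conditional probability at least $1-3\beta/4$,
\[
L_n\ge(1-C_3r_{n''}(\rho))\diam(\widetilde F).
\]

It remains to compare the diameters. If $Y,Y'$ are independent and uniform on an
ellipsoid of width $w$ in the unit direction $v$, then
$\EE\langle Y-Y',v\rangle^2=w^2/(2d+4)$. Let $v$ be the direction of a major axis
of $F$. Comparing the expectations of
$\min\{\langle Y-Y',v\rangle^2,\diam(F)^2\}$ under $U_F^2$ and
$U_{\widetilde F}^2$, we find
\[
\diam(\widetilde F)^2\ge\big(1-12(d+2)t\big)\diam(F)^2 .
\]
Since $t\le Cr_n(\rho)$ and $r_{n''}(\rho)\le Cr_n(\rho)$, the proof is complete.
\end{proof}

\subsection{Poisson approximation}

We now prepare the proof of Theorem~\ref{thm-free}. Fix $r\ge0$, and call $x$ and
$y$ \emph{neighbours} if $\|x-y\|>r$. Let $\mathcal N(x)$ be the set of neighbours
of $x$; note that $x\notin\mathcal N(x)$. We write $|\chi|$ for the total
variation norm of a finite signed measure $\chi$, and $\delta_x$ for the unit
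mass at $x$.

The first step represents an arbitrary finite measure as the mean of a random
measure whose support contains no neighbours. The selection rule is a Poisson
version of one round of Luby's algorithm for independent sets \cite{lu}. We use
the Mecke equation \cite[Theorem~4.1]{lp}: if $\Phi$ is a Poisson process with
finite intensity measure $\chi$, then
$\EE\sum_{x\in\Phi}G(x,\Phi)=\int\EE\,G(x,\Phi+\delta_x)\,\chi({\rm d}x)$ for
measurable $G\ge0$. Points are always counted with multiplicity.

\begin{lemma}[A random measure of small diameter]\label{lem-luby}
Let $\mu$ be a finite measure on $\R^d$, let $\deg(x)=\mu(\mathcal N(x))$, and
let $\zeta>0$. There are random finite measures $\Gamma$ and $\Gamma_x$,
$x\in\R^d$, on a common probability space, such that
\begin{enumerate}[label=\rm(\alph*)]
\item the support of $\Gamma$ is finite and contains no two neighbours;
\item $\EE\int G(x,\Gamma)\,\Gamma({\rm d}x)=\int\EE\,G(x,\Gamma_x)\,\mu({\rm d}x)$
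for all bounded measurable $G$;
\item $\EE|\Gamma_x-\Gamma|\le2e\deg(x)+e\zeta$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
w=\deg+\,\zeta,\qquad\tilde\mu({\rm d}x)=\frac{\mu({\rm d}x)}{w(x)},\qquad
\mathcal N^+(x)=\{y\in\mathcal N(x):\deg(y)\ge\deg(x)\}.
\]
Then $\tilde\mu(\mathcal N^+(x))\le\deg(x)/w(x)\le1$, so that
$q(x)=\exp\{-\tilde\mu(\mathcal N^+(x))\}\ge1/e$. For a finite point configuration
$\phi$, call $z\in\phi$ \emph{retained} if $\phi(\mathcal N^+(z))=0$, and set
\[
\Gamma[\phi]=\sum_{z\in\phi\text{ retained}}\frac{w(z)}{q(z)}\,\delta_z .
\]
Let $\Phi$ be a Poisson process with intensity measure $\tilde\mu$, and let
$\Phi^x$ be its restriction to the complement of $\mathcal N^+(x)$. Define
$\Gamma=\Gamma[\Phi]$ and $\Gamma_x=\Gamma[\Phi^x+\delta_x]$.

Of two neighbours, at least one lies in the set $\mathcal N^+$ of the other, which
gives (a). The event $\Phi(\mathcal N^+(x))=0$ has probability $q(x)$ and is
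independent of $\Phi^x$, and $\Phi=\Phi^x$ on this event. So the Mecke equation
gives (b). In particular, $\EE\Gamma=\mu$.

There are three contributions to $|\Gamma_x-\Gamma|$. First, the added point $x$
has weight at most $e\,w(x)$. Second, a point of $\Phi$ that contributes to
$\Gamma$ but not to $\Gamma_x$ must lie in $\mathcal N(x)$. The expected weight of
such points is at most $\EE\Gamma(\mathcal N(x))=\deg(x)$.

Third, if $z\in\Phi$ contributes to $\Gamma_x$ but not to $\Gamma$, then $\Phi$ has
no point in $\mathcal N^+(z)\setminus\mathcal N^+(x)$ and at least one point in
$\mathcal N^+(z)\cap\mathcal N^+(x)$. Put
$c(z)=\tilde\mu(\mathcal N^+(z)\cap\mathcal N^+(x))\le1$. For fixed $z$ this event
has probability $q(z)(e^{c(z)}-1)$. By the Mecke equation and Fubini's theorem,
the expected weight of such points is at most
\[
\int(e^{c(z)}-1)\,\mu({\rm d}z)\le(e-1)\int c(z)\,\mu({\rm d}z)
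\le(e-1)\int_{\mathcal N^+(x)}\deg(y)\,\tilde\mu({\rm d}y)\le(e-1)\deg(x).
\]
Adding the three bounds proves (c).
\end{proof}

The next proof compares a Poisson process of intensity $\mu$ with one of random
intensity $\Gamma$. The estimate is a form of the Palm coupling bound of Barbour
and Brown \cite{bb}, which we derive directly by interpolation.

\begin{lemma}[Two-point bound]\label{lem-two}
Under the assumptions of Theorem~\ref{thm-free}, every distribution $Q$ satisfies
\[
\PP_Q(L_n>r)\le\alpha+4e\,n^2\,\PP_Q(\|X_1-X_2\|>r).
\]
\end{lemma}

\begin{proof}
For a configuration $\phi$ with at least $n$ points, let $h(\phi)$ be the
probability that $L_n>r$ when $n$ points are drawn from $\phi$ in random order
without replacement. For smaller configurations, put $h(\phi)=\alpha$. Let
$\Pi_\chi$ be a Poisson process with finite intensity measure $\chi$, and let
$\Psi(\chi)=\EE\,h(\Pi_\chi)$. Then $\Psi(0)=\alpha$ and, for $\chi\ne0$,
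\begin{equation}\label{Psi}
\Psi(\chi)-\alpha=\PP\{\operatorname{Po}(|\chi|)\ge n\}\,
\big(\PP_{\chi/|\chi|}(L_n>r)-\alpha\big).
\end{equation}
Apply Lemma~\ref{lem-luby} with $\mu=nQ$. By part (a) and the validity of $L_n$,
we have $\Psi(\Gamma)\le\alpha$.

Put $\Psi'(x,\chi)=\EE[h(\Pi_\chi+\delta_x)-h(\Pi_\chi)]$. The expression in
brackets lies in $[-1,1]$, and $\Pi_\chi$ and $\Pi_{\chi'}$ can be coupled so
that they differ with probability at most $|\chi-\chi'|$. Hence
\begin{equation}\label{lip}
|\Psi'(x,\chi)-\Psi'(x,\chi')|\le2|\chi-\chi'| .
\end{equation}
Let $\chi_t=(1-t)\mu+t\Gamma$ and $\chi_{t,x}=(1-t)\mu+t\Gamma_x$. Termwise
differentiation of the series
\[
\Psi(\chi_t)=e^{-|\chi_t|}\sum_{j\ge0}\frac1{j!}
\int h(\delta_{x_1}+\cdots+\delta_{x_j})\dd\chi_t^{\,j}
\]
gives $\frac{\rm d}{{\rm d}t}\Psi(\chi_t)=\int\Psi'(x,\chi_t)\,(\Gamma-\mu)({\rm d}x)$.
By Lemma~\ref{lem-luby}(b),
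\[
\EE\Psi(\Gamma)-\Psi(\mu)
=\int_0^1\!\!\int\EE\big[\Psi'(x,\chi_{t,x})-\Psi'(x,\chi_t)\big]\,\mu({\rm d}x)\dd t .
\]
Since $|\chi_{t,x}-\chi_t|=t|\Gamma_x-\Gamma|$, it follows from \eqref{lip} and
Lemma~\ref{lem-luby}(c) that
\[
\Psi(\mu)-\alpha\le\int\EE|\Gamma_x-\Gamma|\,\mu({\rm d}x)
\le2e\,n^2\,\PP_Q(\|X_1-X_2\|>r)+e\zeta n .
\]
Let $\zeta\downarrow0$, and use \eqref{Psi} together with the fact that $n$ is a
median of $\operatorname{Po}(n)$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm-free}}

The expected number of neighbouring pairs may be much larger than the probability
that one occurs. We therefore first remove the points that have many neighbours.

Let $p=\PP_Q(M_n>r)$. We may assume that $p\le1/150$. Put
$W=\{x:Q(\mathcal N(x))>1/n\}$. Given that one of the first $\lceil n/2\rceil$
sample points lies in $W$, one of the other $\lfloor n/2\rfloor\ge n/3$ points is
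its neighbour with probability at least $1-e^{-1/3}>1/4$. The conditioning event
therefore has probability at most $4p$. Consequently,
\begin{equation}\label{heavy}
Q(W)\le4p,\qquad\PP_Q(X_i\in W\text{ for some }i\le n)\le8p .
\end{equation}

Let $Y$ count the pairs $i<j$ for which $X_i$ and $X_j$ are neighbours and lie
outside $W$. Write $y=\EE Y=\binom n2p_0$. Two given pairs with exactly one common
index are both counted with probability at most $p_0/n$. Hence
\[
\EE Y^2\le y+n(n-1)(n-2)\frac{p_0}{n}+y^2\le3y+y^2 .
\]
By the Cauchy--Schwarz inequality, $p\ge\PP(Y>0)\ge y/(3+y)$. It follows that
$n^2p_0\le4y\le12p/(1-p)$.

Apply Lemma~\ref{lem-two} to the distribution $Q$ conditioned on the complement
of $W$. With \eqref{heavy}, we get
\[
\PP_Q(L_n>r)\le8p+\alpha+\frac{4e\,n^2p_0}{(1-4p)^2}
\le\alpha+\Big(8+\frac{48e}{1-9p}\Big)p\le\alpha+150\,p .
\]
This proves Theorem~\ref{thm-free}. \qed

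\section{Remarks and open problems}\label{sec-remarks}

We first specialize Theorem~\ref{thm-main}. We then explain why the results
concern lower bounds and pairs of points, and close with two questions.

\subsection{Balls and the critical window}

For fixed $\rho$, the optimal rate is $n^{-\gamma}$ with the following values of
$\gamma$.
\begin{center}
\begin{tabular}{l|ccc}
 & $1\le\rho<2$ & $\rho=2$ & $\rho>2$\\ \hline
disk & $1$ & $5/6$ & $4/5$\\
ellipsoid \eqref{rot} & $2/3$ & $10/17$ & $4/7$\\
ball in $\R^d$ & $1$ & $(d+3)/(2d+2)$ & $4/(d+3)$
\end{tabular}
\end{center}
The last column contains the exponents of $M_n$ from \cite{he,mm}. For the
ellipsoid \eqref{rot}, formula \eqref{rate} shows that the rate is $n^{-10/17}$
exactly when $|\rho-2|=O(n^{-1/17})$. Every exponent between $4/7$ and $2/3$
occurs for a suitable sequence $\rho=2\pm n^{-\kappa}$ with $0\le\kappa\le1/17$.

\subsection{Upper confidence bounds}\label{sec-upper}

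Let $v\in E$ be a unit vector, and let
$E_\varepsilon=\conv(E\cup\{(1+\varepsilon)v\})$. This body has diameter at least
$2+\varepsilon$, and $\Vol(E_\varepsilon\setminus E)=O(\varepsilon^{(d+1)/2})$.
So an upper confidence bound $\overline L_n$ with error probability at most
$\alpha$ on $\cP_1$ satisfies
\[
\PP_E(\overline L_n\ge2+\varepsilon)\ge1-\alpha-Cn\varepsilon^{(d+1)/2}.
\]
Its error is thus at least of order $n^{-2/(d+1)}$, which is $n^{-1/2}$ in
$\R^3$. All rates in Theorem~\ref{thm-main} are faster than this. They cannot be
attained by two-sided confidence intervals.

\subsection{Kernels of degree three}

The proof of Theorem~\ref{thm-free} uses only that being neighbours is a
measurable, symmetric and irreflexive relation. The corresponding statement for
triples is false. For distributions on the unit circle, consider the largest
perimeter of a triangle with vertices in the support. Under the uniform
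distribution, its sample version falls short of $3\sqrt3$ by an amount of order
$n^{-3}$; see Lao and Mayer \cite{lm}.

Divide the circle into $3N$ equal arcs, and group them into $N$ triples that are
invariant under rotation by $2\pi/3$. If a distribution charges all three arcs of
some triple, the largest perimeter is at least $3\sqrt3-CN^{-2}$. If not, the
index of the arc has a distribution at total variation distance at least $1/3$
from the uniform one. A uniformity test detects this with $O(\sqrt N)$
observations, for any fixed error probabilities \cite{pa}. Taking $N$ of order
$n^2$ gives a distribution-free bound whose error under the uniform distribution
is of order $n^{-4}$.

\subsection{Constants and other convex bodies}

Theorem~\ref{thm-tail} does not determine the best constant that can replace
$\Lambda_a$ in \eqref{henze}, and we have not tried to optimize the constant $150$
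in Theorem~\ref{thm-free}. What are the optimal values?

The proof of Lemma~\ref{lem-cert} uses the rotational symmetry of $E$ in its first
$k$ coordinates. Is $\rho=2$ also the threshold for every smooth convex body whose
diametral pairs form a nondegenerate manifold of positive dimension?

\begin{thebibliography}{99}

\bibitem{anr} Appel, M.J.B., Najim, C.A., and Russo, R.P. (2002). Limit laws for
the diameter of a random point set. \emph{Adv. Appl. Probab.} 34, 1--10.

\bibitem{br} Baldin, N., and Rei\ss, M. (2016). Unbiased estimation of the volume
of a convex body. \emph{Stochastic Process. Appl.} 126, 3716--3732.

\bibitem{bb} Barbour, A.D., and Brown, T.C. (1992). Stein's method and point
process approximation. \emph{Stochastic Process. Appl.} 43, 9--31.

\bibitem{ba} Bartal, Y. (1996). Probabilistic approximation of metric spaces and
its algorithmic applications. \emph{Proc. 37th FOCS}, 184--193.

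\bibitem{do} Donoho, D.L. (1988). One-sided inference about functionals of a
density. \emph{Ann. Statist.} 16, 1390--1420.

\bibitem{gw} G\"artner, B., and Welzl, E. (2001). A simple sampling lemma:
analysis and applications in geometric optimization. \emph{Discrete Comput.
Geom.} 25, 569--590.

\bibitem{gkl} Gupta, A., Krauthgamer, R., and Lee, J.R. (2003). Bounded
geometries, fractals, and low-distortion embeddings. \emph{Proc. 44th FOCS},
534--543.

\bibitem{he} Henze, N. (2026). A 4/7-limit law for the largest interpoint
distance in a rotational ellipsoid. arXiv:2605.24627.

\bibitem{hj} Henze, N., and Jammalamadaka, S.R. (2026). The limit law of the
largest interpoint distance in a $d$-dimensional ellipsoid. arXiv:2606.29036.

\bibitem{is} Ingster, Yu.I., and Suslina, I.A. (2003). \emph{Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem{jo} John, F. (1948). Extremum problems with inequalities as subsidiary
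conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th
Birthday}, 187--204. Interscience, New York.

\bibitem{know} Kothari, P., Nayyeri, A., O'Donnell, R., and Wu, C. (2014).
Testing surface area. \emph{Proc. 25th SODA}, 1204--1214.

\bibitem{lm} Lao, W., and Mayer, M. (2008). $U$-max-statistics.
\emph{J. Multivariate Anal.} 99, 2039--2052.

\bibitem{lp} Last, G., and Penrose, M. (2018). \emph{Lectures on the Poisson
Process}. Cambridge University Press.

\bibitem{lu} Luby, M. (1986). A simple parallel algorithm for the maximal
independent set problem. \emph{SIAM J. Comput.} 15, 1036--1053.

\bibitem{mm} Mayer, M., and Molchanov, I. (2007). Limit theorems for the diameter
of a random sample in the unit ball. \emph{Extremes} 10, 129--150.

\bibitem{mc} McDiarmid, C. (1989). On the method of bounded differences. In
\emph{Surveys in Combinatorics 1989}, 148--188. Cambridge University Press.

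\bibitem{pa} Paninski, L. (2008). A coincidence-based test for uniformity given
very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54,
4750--4755.

\bibitem{sc16} Schrempp, M. (2016). The limit distribution of the largest
interpoint distance for distributions supported by a $d$-dimensional ellipsoid
and generalizations. \emph{Adv. Appl. Probab.} 48, 1256--1270.

\bibitem{sc19} Schrempp, M. (2019). Limit laws for the diameter of a set of
random points from a distribution supported by a smoothly bounded set.
\emph{Extremes} 22, 167--191.

\end{thebibliography}

\end{document}
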